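# The Clock Rate Needed to Realize Signal Temporal Logic with Non-Singular Intervals and Periodically Sampled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tools for Signal Temporal Logic (STL) usually fix a time step and a finite horizon. We study how the first choice depends on the second when a controller has to meet the requirements. We consider requirements $\varphi\wedge\mathsf G_{[0,T]}\psi$ whose operators carry bounded integer intervals $[a,b]$ with $a<b$. Inputs are read once per time unit, and outputs may change $N$ times per time unit. Let $r(T)$ be the least $N$ for which a controller exists.

We prove that there are only four possibilities: $r(T)$ is eventually infinite, is bounded, lies between two positive powers of $T$, or lies between $2^{T^c}$ and $2^{CT}$ for some $c,C>0$. It is decidable which one holds. The exponent in the polynomial case behaves very differently. It can be any positive rational, the inverse of the golden ratio, or a transcendental number. Even when $r$ is known to grow polynomially, it is undecidable whether $r(T)=O(\sqrt T)$.

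## 1 Introduction

Requirements of cyber-physical systems are often written in STL [15], and should be validated before anything is built. Melani, Bartocci and Chiari [16] check their consistency with a tableau, under two restrictions: time is discrete, and the horizon is bounded. They argue that both are harmless in practice, since hardware is digital and missions are finite, and they propose control synthesis as the next application.

The two restrictions interact. A time step that is adequate for one mission can be too coarse for a longer one, and for controllers the effect can be very large.

**An example.** Consider a calibration loop with Boolean outputs *open*, *probe* and *close*, and a Boolean input *early* that is read once per second. Initially $\mathit{open}\wedge\mathsf F_{[0,1]}\mathit{close}$ holds. The following must hold throughout $[0,T]$.

| Requirement | Meaning |
|---|---|
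| $\mathit{open}\to\mathsf F_{[0,1]}\mathit{probe}\wedge\mathsf F_{[10,11]}\mathit{open}$ | A probe is sent, and the window opens no earlier in the next 10 s cycle. |
| $\mathit{close}\to\mathsf G_{[0,3]}\neg\mathit{open}\wedge\mathsf F_{[9,10]}\mathit{close}$ | The window stays shut for 3 s, and closes no later in the next cycle. |
| $\mathit{probe}\wedge\mathsf F_{[2,3]}\mathit{early}\to\mathsf F_{[10,11]}\mathit{open}$ | An early probe bounds the next opening. |
| $\mathit{probe}\wedge\neg\mathsf F_{[2,3]}\mathit{early}\to\mathsf F_{[9,10]}\mathit{close}$ | A late probe bounds the next closing. |

For $T=1000$ these requirements are consistent at 200 Hz. Keep *early* false, open at time $10j$, close at $10j+1-j/200$, and probe one tick before closing.

A controller cannot choose the input. Suppose the window opens at $s$ and closes at $t$, with $0<t-s\le1$. The environment sets *early* exactly when the probe comes at or after $(s+t)/2$. The next window is then at most half as long, and the second requirement keeps its length positive. After 99 cycles its length is at most $2^{-99}$, so every controller needs a clock of at least $2^{99}$ Hz. Conversely, bisection gives a controller for every $T$ at rate $O(2^{T/10})$.

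**The clock rate problem.** A designer needs to know whether one clock serves all missions and, if not, how fast the necessary rate grows. No check at a single horizon answers this. We classify the possible answers for requirements $\varphi\wedge\mathsf G_{[0,T]}\psi$, assuming that no interval is a single point and that the input rate is fixed.

**Our approach.** We show that the problem is equivalent to a game in which a player places finitely many points on a grid, subject only to order constraints. We then construct the *logarithm* of such a game. It is a game of the same kind, whose grid stands for the orders of magnitude of distances in the first game. An elementary gap, applied to both games, gives the classification. For the negative results, we show that the environment can force the controller to do arithmetic on the exponents of these distances.

**Our contribution.** Under the assumptions above, we prove the following about the least sufficient rate $r(T)$.

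- It is eventually infinite, bounded, of polynomial growth, or between stretched exponential and exponential, and the case is decidable (Theorem 1). Rates such as $\log T$ and $T^{\log T}$ never occur.
- Every positive rational exponent occurs, and so does the inverse of the golden ratio. So do the rates $2^{\Theta(T^{1/p})}$ (Theorem 2).
- Within the polynomial case, it is undecidable whether $r(T)=O(\sqrt T)$ (Theorem 3).
- There are requirements with $r(T)=T^{\rho+o(1)}$ for a transcendental $\rho$ (Theorem 4).

The constructions for the last three items use only Boolean signals and the operators $\mathsf F$ and $\mathsf G$.

**Paper organization.** Sec. 2 discusses earlier work and Sec. 3 defines the problem. Sec. 4 translates between requirements and games. Sec. 5 proves the classification, Sec. 6 studies the exponents, and Sec. 7 concludes.

## 2 Related Work

The tableau of [16] addresses satisfiability for a given time step and horizon. Zamponi et al. [20] found an error in its JUMP rule and repaired it; nothing below depends on either version. Yu, Lee and Bae [19] give tableaux for continuous time. Raman et al. [18] synthesize reactive STL controllers for a given time step.

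Henzinger, Manna and Pnueli [13] and Furia and Rossi [12] study when discrete-time verdicts carry over to continuous time. For timed automata, Krčál and Pelánek [14] study whether some sampling rate admits an accepting run. Abdulla, Krčál and Yi [1] decide whether some rate preserves the untimed language. Cassez, Henzinger and Raskin [8] prove that the existence of a suitable rate is undecidable in a model of control where plant and controller share the unknown rate. These works ask whether a rate exists, rather than how it grows with the horizon. Against a dense-time environment, realizability is undecidable even with non-singular intervals [5].

The closest quantitative results concern systems with one player. Ben-Amram and Vainer [3] show that bounds on run length under monotonicity constraints are polynomial when they exist. Colcombet, Daviaud and Zuleger [9] show that, for size-change systems over $\{0,\dots,N\}$, a longest run that is finite but unbounded in $N$ has length $\Theta(N^\tau)$ for a computable rational $\tau$. Sec. 6 shows that, with order constraints and an opponent, the exponent need not be rational and cannot be effectively compared with a given integer.

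Exibard, Filiot and Khalimov [11] solve games over $(\mathbb N,<)$ in which only one player chooses numbers. Our Lemma 7 is essentially a case of their result, and its proof uses their idea of an $\omega$-regular substitute for the winning condition. We borrow three other ideas. Summarizing a time unit by its first and last witnesses goes back to Alur, Feder and Henzinger [2]. The counting in Lemma 6 is that of Strahler numbers [10]. Storing a counter $c$ as $2^{-c}$ and letting an opponent check it is familiar from weighted timed games [4].

## 3 Signal Temporal Logic

The real-valued signal variables are divided into inputs $x$ and outputs $y$. Formulas follow the grammar
$$\theta:=\top\mid f(x,y)=c\mid f(x,y)>c\mid\neg\theta\mid\theta_1\vee\theta_2\mid\theta_1\,\mathsf U_{[a,b]}\,\theta_2,$$
where $f$ is linear with rational coefficients, $c\in\mathbb Q$, and $a,b$ are integers with $0\le a<b$. Boolean variables are encoded by predicates.

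At *rate* $N$ the time domain is $\{0,\frac1N,\frac2N,\dots\}$. As in [16], a signal $w$ satisfies
$$(w,t)\models\theta_1\mathsf U_{[a,b]}\theta_2\quad\text{iff}\quad\exists t'\in[t+a,t+b]:(w,t')\models\theta_2\ \text{ and }\ \forall t''\in[t,t']:(w,t'')\models\theta_1 .$$
The other clauses are the usual ones. We put $\mathsf F_I\theta=\top\mathsf U_I\theta$ and $\mathsf G_I\theta=\neg\mathsf F_I\neg\theta$.

We may hold each sample until the next one and evaluate formulas over real time. For $t$ in the cell $[\frac jN,\frac{j+1}N)$, the interval $[t+a,t+b]$ meets exactly the cells $j+aN,\dots,j+bN$. By induction, every formula is constant on each cell and has its discrete-time value there.

We call $[i,i+1)$ the $i$-th *period*, and $s\in[0,1)$ the *phase* of the instant $i+s$. The input has a constant value $x_i$ during period $i$. Any other fixed integer input rate reduces to this case by changing the time unit. An *$N$-controller* maps each history $x_0,\dots,x_i$ to the $N$ output samples of period $i$.

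**Definition 1.** A *specification* is a pair of formulas $S=(\varphi,\psi)$. For an integer $T\ge1$, a controller *realizes $S$ up to $T$* if, for every input sequence, the resulting signal satisfies $\varphi\wedge\mathsf G_{[0,T]}\psi$ at time $0$. We write $r_S(T)$ for the least $N$ such that some $N$-controller does so, and $r_S(T)=\infty$ if there is none.

## 4 Order Games

### 4.1 The Basic Game

**Example.** In the calibration loop, the controller holds two points of a grid and must place a third strictly between them. The environment chooses which half is kept. The rules mention only the order of the points, and the grid size determines how long the controller can go on. We call the controller Eve and the environment Adam.

**Formal definition.** Fix a *range* $N\ge1$. The *pattern* of a tuple over $\{0,\dots,N\}$ records all comparisons ($<,=,>$) among its entries and the endpoints $0$ and $N$.

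**Definition 2.** An *order game* $\mathcal G$ has a finite set $Q$ of states, a finite alphabet $\Sigma$, $k\ge1$ registers, and a set of *rules* $(q,\alpha,\pi,\tilde q)$, where $\alpha\in\Sigma$ and $\pi$ is a pattern of $2k$-tuples. A *configuration* is a pair $(q,z)\in Q\times\{0,\dots,N\}^k$. Play starts in a fixed state, with each register at a prescribed endpoint.

In each round Adam picks $\alpha\in\Sigma$. Eve then moves from $(q,z)$ to some $(\tilde q,\tilde z)$ such that $(q,\alpha,\mathrm{pattern}(z,\tilde z),\tilde q)$ is a rule. If she cannot, she is *stuck*.

Let $H_{\mathcal G}(N)$ be the supremum of the numbers of rounds that Eve can be sure to complete. Let $r_{\mathcal G}(T)=\min\{N:H_{\mathcal G}(N)\ge T\}$. The function $H_{\mathcal G}$ is nondecreasing, because $\{0,\dots,N\}$ embeds in $\{0,\dots,N+1\}$ preserving order and endpoints.

### 4.2 From Requirements to Games

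Fix $S=(\varphi,\psi)$. Let $K\ge1$ bound its interval endpoints, and let $n$ be its nesting depth of until operators.

For an input value $x$, let $V(x)$ be the set of truth assignments to the predicates that can be obtained by choosing $y$. The set $\Sigma$ of all $V(x)$ is finite, and is computable in linear real arithmetic. A *row over* $\alpha\in\Sigma$ is a map $[0,1)\to\alpha$ that is constant on each part of a finite partition into intervals $[s,s')$.

**Summaries.** Let $\theta=\theta_1\mathsf U_{[a,b]}\theta_2$ be a subformula. A phase $s$ of a period is *good* if $\theta_2$ holds at $s$ and $\theta_1$ holds at all phases in $[0,s]$. The *summary* of the period lists, for each such $\theta$:

- a bit $\mathit{all}_\theta$, saying whether $\theta_1$ holds throughout the period;
- the infimum $\mathit{lo}_\theta$ of the good phases, or $1$ if there are none;
- their supremum $\mathit{hi}_\theta$, or $0$ if there are none.

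The good phases form a finite union of intervals $[s,s')$. So there is a good phase $\le s$ iff $\mathit{lo}_\theta\le s$, and one $\ge s$ iff $s<\mathit{hi}_\theta$. Hence $\theta$ holds at phase $s$ of period $i$ iff one of the following holds.

**(U1)** We have $a=0$, and in period $i$ the formula $\theta_2$ holds at some $s'\ge s$, with $\theta_1$ true on $[s,s']$.

**(U2)** In period $i$ the formula $\theta_1$ holds on $[s,1)$. Moreover, for some $j$ with $\max(a,1)\le j\le b$, the bit $\mathit{all}_\theta$ is set in periods $i+1,\dots,i+j-1$, and period $i+j$ satisfies
$$s<\mathit{hi}_\theta\ \text{ if }j=a,\qquad 0<\mathit{hi}_\theta\ \text{ if }a<j<b,\qquad \mathit{lo}_\theta\le s\ \text{ if }j=b.$$

The hypothesis $a<b$ is used here: no period has its witness constrained from both sides.

By induction on subformulas, (U1) and (U2) define the *evaluation* of a row against any list of $K$ would-be summaries of the next periods. The evaluation assigns to each subformula a finite union of intervals $[s,s')$. It therefore also assigns a summary to the row.

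**The game.** Future summaries depend on future inputs, so Eve must predict them for every possible continuation. Put $h=(n+1)K$. A *forecast* is a map $F$ from $\Sigma^h$ to lists of $K$ summaries. Apart from the initial one, the configurations of the game $\mathcal G_S$ are forecasts. Their bits are kept in the state, and their numbers, multiplied by $N$, in the registers.

On letter $\alpha$, Eve may move from $F$ to $\tilde F$ if there is a *single* row over $\alpha$ such that, for every $u\in\Sigma^h$, its evaluation against $\tilde F(u)=(\sigma_1,\dots,\sigma_K)$ satisfies two conditions:

1. $\psi$ holds throughout the row.
2. $F(u')=(\sigma_0,\dots,\sigma_{K-1})$, where $\sigma_0$ is the resulting summary of the row and $u'$ consists of the first $h$ letters of $\alpha u$.

In the first round, condition 2 is replaced by the condition that $\varphi$ holds at phase $0$.

**Lemma 1.** $\mathcal G_S$ is an order game, computable from $S$. There is an integer $\beta$ such that every legal move with range $N$ has a witnessing row that changes only at multiples of $1/(\beta N)$.

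*Proof.* Evaluation commutes with increasing bijections of $[0,1]$. Any two tuples with the same pattern, scaled into $[0,1]$, are related by such a bijection. So legality depends only on the states, the letter and the pattern.

The numbers in $F$ and $\tilde F$ cut $[0,1)$ into half-open blocks. Up to an increasing bijection fixing these numbers, a row is a sequence of nonempty finite words over $\alpha$, one for each block. The comparisons in (U2) are constant on each block. Hence the conditions on the row are first-order properties of the concatenated word with its block boundaries marked. Their satisfiability is decidable [6].

Fix a witness for each of the finitely many rules, and let $\beta$ bound the lengths of these words. With range $N$, every block contains at least $\beta$ cells of length $1/(\beta N)$, so the witness can be laid out on that grid. ∎

**Lemma 2 (Completeness and soundness).** $r_{\mathcal G_S}(T)\le r_S(T)\le\beta\,r_{\mathcal G_S}(T+nK+1)$.

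*Proof.* Take an $N$-controller that realizes $S$ up to $T$, and choose an input value for each letter. Eve runs the controller on these values. The summaries of periods $i+1,\dots,i+K$ depend only on the signal up to period $i+h$, hence only on the inputs up to that period. Their numbers are multiples of $1/N$. In the round for period $i$, Eve forecasts these summaries truthfully for every continuation. The controller's row in period $i$ does not depend on the continuation, and it witnesses her move. So she completes $T$ rounds.

Conversely, suppose Eve can complete $L=T+nK+1$ rounds with range $N$. In each period $i<L$, the controller gives her the letter $V(x_i)$. It then chooses outputs that produce the witnessing row from Lemma 1. This is a $\beta N$-controller.

Fix an input sequence, and read each forecast at the letters that actually follow. By condition 2, the lists obtained fit together into one sequence $\sigma_1,\sigma_2,\dots$. For $i<L$, the evaluation of row $i$ against $\sigma_{i+1},\dots,\sigma_{i+K}$ satisfies $\psi$ throughout, and has summary $\sigma_i$ if $i\ge1$.

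We claim that this evaluation gives the true values of subformulas of depth at most $m$ in all periods $i<L-mK$. Predicates and Boolean connectives are immediate. Let $\theta$ be an until formula of depth $m$. By induction, its arguments are evaluated correctly in periods $i,\dots,i+K$. So the $\theta$-components of $\sigma_{i+1},\dots,\sigma_{i+K}$ are correct, and (U1) and (U2) give the claim.

Taking $m=n$, we find that $\psi$ holds in periods $0,\dots,T$ and that $\varphi$ holds at time $0$. ∎

### 4.3 From Games to Requirements

**Lemma 3.** From an order game $\mathcal G$ one can compute a specification $S$, using only Boolean variables and the operators $\mathsf F$ and $\mathsf G$, such that some $N$-controller realizes $S$ up to $T$ iff $H_{\mathcal G}(N+1)\ge\lfloor T/4\rfloor+1$.

*Proof.* Use an output $g$, an output $c_q$ for each state, and an output $b_j$ for each register. Define
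$$\mathit{go}=\mathsf F_{[0,1]}g\wedge\mathsf F_{[1,2]}g,\qquad \mathit{st}_q=\mathsf F_{[0,1]}c_q\wedge\bigwedge_{p\ne q}\neg\mathsf F_{[0,1]}c_p,\qquad P_j=\mathsf F_{[0,1]}b_j .$$
For each of these formulas $\theta$, obtain $\theta'$ by adding $4$ to all interval endpoints. Then $\theta'$ holds at $t$ iff $\theta$ holds at $t+4$.

The *value* of a formula at $t$ is the number of instants of $[t,t+1]$ at which it holds. It lies in $\{0,\dots,N+1\}$. Represent the two endpoints by $\neg\top$ and $\top$, the old registers by $P_j$, and the new registers by $P_j'$.

For a pattern $\pi$, let $[\pi]$ have one conjunct for each ordered pair $(P,R)$ of these formulas. The conjunct is $\mathsf G_{[0,1]}(P\to R)$ if $\pi$ says $P\le R$, and its negation otherwise. If $[\pi]$ holds, the truth sets in $[t,t+1]$ are nested as $\pi$ prescribes, so the values have pattern $\pi$. The converse holds when all these sets are initial segments.

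Take enough Boolean inputs $e_l$ to map the truth vectors of the formulas $\mathsf F_{[3,4]}e_l$ onto $\Sigma$. Let $\mathit{in}_\alpha$ say that the vector is mapped to $\alpha$. With $q_0$ the initial state and $\pi_0$ the initial pattern, put
$$\varphi=\mathit{go}\wedge\mathit{st}_{q_0}\wedge[\pi_0],\qquad
\psi=\mathit{go}\to\Big(\mathit{go}'\wedge\bigvee_{(q,\alpha,\pi,\tilde q)}\big(\mathit{st}_q\wedge\mathit{in}_\alpha\wedge[\pi]\wedge\mathit{st}'_{\tilde q}\big)\Big),$$
where the disjunction ranges over the rules.

Suppose a controller realizes $S$ up to $T$. Then $\mathit{go}$ holds at every time $4m\le T$. So the states and values at $4m$ and $4m+4$ are related by a rule. The configuration at $4m$ depends only on outputs up to time $4m+2$. Eve can therefore read it off, wait for Adam's next letter, and supply that letter as the input in periods $4m+3,\dots,4m+6$. She completes $\lfloor T/4\rfloor+1$ rounds.

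Conversely, take a strategy that completes that many rounds. The controller makes $g$ true exactly at the instants $4m+1$, so $\mathit{go}$ holds exactly at the instants $4m$. It displays the $m$-th configuration $(q,z)$ by pulses of one instant: $c_q$ at time $4m$, and $b_j$ at time $4m+(z_j-1)/N$ if $z_j\ge1$. The truth set of $P_j$ in $[4m,4m+1]$ is then the initial segment of size $z_j$. The letter that leads to this configuration is known in period $4m$, so this defines an $N$-controller, and it realizes $S$ up to $T$. ∎

## 5 Growth of the Clock Rate

Fix an order game $\mathcal G$ with $k$ registers. Write $r=r_{\mathcal G}$ and $\kappa=2k+1$.

**Lemma 4.** If $r$ is everywhere finite and unbounded, then $T<|Q|\,(r(T)+1)^k$ for all $T$.

*Proof.* Fix the range $N=r(T)$. Let $W_t$ be the set of configurations from which Eve can complete $t$ rounds. These sets decrease, and $W_t$ determines $W_{t+1}$. They are therefore constant for $t\ge|Q|(N+1)^k$. If $T$ were that large, we would have $H_{\mathcal G}(N)=\infty$, and $r$ would be bounded. ∎

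### 5.1 The Demand of a Strategy

The *symbolic game* is the finite game whose *positions* consist of a state and a pattern of $k$-tuples. Eve answers each letter with a rule that agrees with that letter and with the current position. A strategy for any range induces a symbolic strategy that lasts as long.

A position has at most $k+2$ *points*, namely the classes of equal values among the registers and endpoints. Two distinct points bound an *interval*. A rule arranges at most $2k+2$ points in a line. Each of them is *old* (a point of the source position), *new* (a point of the target position), or both. The two endpoints are both.

Fix a symbolic strategy that completes $T$ rounds. It assigns a position to each word $v\in\Sigma^{\le T}$, and a rule to each edge from $v$ to $v\alpha$. We define the *demand* $d_v(I)$ of each interval $I$ at $v$, working back from the leaves.

- If $|v|=T$, then $d_v(I)=1$.
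- On the edge from $v$ to $v\alpha$, a pair of points $p<p'$ has *weight* $d_{v\alpha}([p,p'])$ if both are new, and weight $1$ otherwise.
- If $|v|<T$, then $d_v(I)$ is the largest total weight of a subdivision of $I$ at points of the rule, over all letters $\alpha$ and all such subdivisions.

A subdivision has at most $\kappa$ pieces, and may consist of $I$ alone. The initial position has just one interval. Call its demand $d$.

**Lemma 5.** $r(T)\le d\le\kappa^T$. In particular, $r(T)$ is finite iff Eve can complete $T$ rounds of the symbolic game.

*Proof.* The bound $d\le\kappa^T$ is immediate by induction.

With range $d$, Eve maintains the following invariant: the configuration at $v$ matches the position at $v$, and each interval $I$ has length at least $d_v(I)$. This holds initially.

Suppose it holds at $v$, where the old point $o$ has value $z(o)$, and let Adam play $\alpha$. For points $o\le p$ of the chosen rule, let $D(o,p)$ be the largest weight of a subdivision of $[o,p]$, with $D(p,p)=0$. Put
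$$\hat z(p)=\max\{z(o)+D(o,p): o\text{ old},\ o\le p\}.$$
If $o<p$ are both old, then $D(o,p)\le d_v([o,p])\le z(p)-z(o)$. Hence $\hat z$ agrees with $z$ on the old points, including the endpoints.

For any $p<p'$, appending the piece $[p,p']$ to a subdivision shows that $\hat z(p')-\hat z(p)$ is at least the weight of that piece. So $\hat z$ is strictly increasing and realizes the rule. It also gives each new interval at least its demand. ∎

### 5.2 The Logarithm of a Game

**Example.** If Adam may keep either half of an interval in every round, the demand doubles in every round. If one half is only needed for a task of constant demand, the demand grows linearly. We separate these cases by making Eve declare an order of magnitude for each interval.

**Formal definition.** The states of the game $\log\mathcal G$ are the positions of the symbolic game. It has $\binom{k+2}2$ registers, which hold a *label* $\lambda(I)$ for each interval $I$ of the current position. Spare registers are ignored, and all registers start at the upper endpoint.

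On each letter, Eve chooses a legal symbolic move and new labels. For every old interval $I$, they must satisfy:

**(L1)** Every new interval contained in $I$ has label at most $\lambda(I)$.

**(L2)** Of any two new intervals contained in $I$ that have disjoint interiors, at least one has label less than $\lambda(I)$.

These conditions only compare labels, so $\log\mathcal G$ is again an order game. Write $r_{\log}$ for its rate function.

**Lemma 6.** $r_{\log}(T)\le1+\log_2r(T)$ and $r(T)\le(1+\kappa T)^{1+r_{\log}(T)}$.

*Proof.* Take a strategy in $\mathcal G$ with range $N$. In $\log\mathcal G$ with range $1+\lfloor\log_2N\rfloor$, Eve follows it and gives each new interval of length $\ell$ the label $\lfloor\log_2\ell\rfloor$. Every interval $I$, including the initial one, has length less than $2^{\lambda(I)+1}$. This implies (L1) and (L2), and proves the first inequality.

Now take a strategy that completes $T$ rounds of $\log\mathcal G$. It gives a symbolic strategy for $\mathcal G$ with labelled intervals. We claim that an interval with label $\lambda$, at a word of length $T-t$, has demand at most $(1+\kappa t)^{\lambda+1}$.

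This is clear for $t=0$. For $t>0$, put $A=1+\kappa(t-1)$ and consider a subdivision of the interval. By (L1) and (L2), at most one piece is a new interval with label $\lambda$. By induction its weight is at most $A^{\lambda+1}$. Every other piece has a smaller label or has weight $1$, so its weight is at most $A^\lambda$. The total is at most
$$A^\lambda(A+\kappa)\le(1+\kappa t)^{\lambda+1}.$$
The initial label equals the range, so Lemma 5 gives the second inequality. ∎

### 5.3 Decidability

We use the theorem of Büchi and Landweber [7]. In a game on a finite graph with an $\omega$-regular objective, the winner is computable and has a winning strategy with finite memory.

**Lemma 7.** It is decidable whether the rate function of an order game is bounded.

*Proof.* A *nest* in a symbolic play is a sequence $I_0\supseteq I_1\supseteq\cdots$, where $I_t$ is an interval of the $t$-th position. Inclusion is read from the rule played. The nest *shrinks* whenever the inclusion is proper.

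Let Eve win if she is never stuck and no nest shrinks infinitely often. A Büchi automaton can guess a nest, so this objective is $\omega$-regular. We show that Eve wins iff $r$ is bounded.

If $r$ is bounded by $N$, then Eve can play forever with range $N$, by staying in the limit of the sets $W_t$ from Lemma 4. In the induced symbolic plays, a nest shrinks at most $N$ times.

Conversely, take a winning strategy with finite memory. Let $m$ be the number of triples consisting of a memory state, a position and one of its intervals. Suppose a nest in some finite play shrinks more than $m$ times. Then two shrinking steps end in the same triple. Adam can repeat the letters between them forever and win, which is a contradiction.

Cut the strategy at depth $T$. Let $\mu_v(I)$ be the largest number of times that a nest starting from $I$ at $v$ can shrink. We show by induction from the leaves that $d_v(I)\le\kappa^{\mu_v(I)+1}$.

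A subdivision with one piece has weight $1$ or $d_{v\alpha}(I)$, and in the second case $\mu_{v\alpha}(I)\le\mu_v(I)$. In a subdivision with several pieces, each new interval $J$ is properly contained in $I$, so $\mu_{v\alpha}(J)<\mu_v(I)$. Thus each of the at most $\kappa$ pieces has weight at most $\kappa^{\mu_v(I)}$.

By Lemma 5, $r(T)\le\kappa^{m+1}$ for all $T$. ∎

### 5.4 The Four Regimes

**Theorem 1.** Let $S$ be a specification as in Sec. 3, with non-singular intervals and inputs read once per time unit. Exactly one of the following holds for all sufficiently large $T$, where $c,C>0$ depend on $S$:

1. $r_S(T)=\infty$;
2. $r_S(T)\le C$;
3. $T^c\le r_S(T)\le T^C$;
4. $2^{T^c}\le r_S(T)\le2^{CT}$.

There is an algorithm that determines the case from $S$.

*Proof.* The cases are mutually exclusive. By Lemmas 1 and 2, it suffices to treat $r=r_{\mathcal G_S}$.

If Adam can make Eve stuck in the finite symbolic game, he can do so within a bounded number of rounds, and case 1 holds. This condition is decidable. Otherwise $r(T)\le\kappa^T$ by Lemma 5, and $r_{\log}$ is everywhere finite by Lemma 6.

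Apply Lemma 7 to $\mathcal G_S$. If $r$ is bounded, case 2 holds. If not, Lemma 4 gives $r(T)\ge T^c$ for some $c>0$ and all large $T$.

Now apply Lemma 7 to $\log\mathcal G_S$. If $r_{\log}$ is bounded, the second inequality of Lemma 6 gives case 3. If not, Lemma 4 applied to $\log\mathcal G_S$ bounds $r_{\log}(T)$ below by a positive power of $T$. The first inequality of Lemma 6 then gives case 4. ∎

**Remark 1.** Without inputs, realizability is the satisfiability problem. A strategy is then a single play, which uses at most $kT$ values besides the endpoints. So, outside case 1, $r_S(T)=O(T)$. All superlinear growth is caused by inputs.

**Remark 2.** Theorem 1 fails if singular intervals are allowed. Let $p,g$ be outputs, let $p'=\mathsf F_{[4,4]}p$, and take
$$\varphi=g,\qquad\psi=g\to\Big(\mathsf F_{[4,4]}g\wedge\big((p\to p')\,\mathsf U_{[0,1]}(\neg p\wedge p')\big)\Big).$$
The bit strings of $p$ on the windows $[4m,4m+1]$ must increase lexicographically. This is possible iff $\lfloor T/4\rfloor+2\le2^{N+1}$, so $r_S(T)=\Theta(\log T)$. The strict until of [16] with a positive lower bound must also be excluded, since it can express $\mathsf F_{[4,4]}$.

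## 6 Exponents

By Lemma 3, it is enough to construct order games. If $H_{\mathcal G}(N)=\Theta(N^\tau)$, the corresponding specification has $r_S(T)=\Theta(T^{1/\tau})$. We describe the games as programs, ignoring Adam's letter when he has no choice to make.

### 6.1 Auctions

Put $M=N+1$. A *segment* $Z$ is a nonempty set of consecutive grid points, stored as two registers. Its *exponent* is $\log_M|Z|$. The whole grid $\Omega$ has exponent $1$, and a singleton has exponent $0$.

Let $D_1,\dots,D_m$ be segments and put $D=\prod_j|D_j|$, with $D=1$ if $m=0$. We use three subgames.

- In $\mathrm{wait}(D_1,\dots,D_m)$, Eve picks an element of $D_1\times\dots\times D_m$. In each further round she increases it lexicographically or leaves. This takes at most $D+1$ rounds, and she can make it take at least $D$.
- In $\mathrm{stop}(D_1,\dots,D_m)$, she waits in this way and is then stuck.
- In an *auction* on $Y^d$ with factors $D_1,\dots,D_m$, Eve offers a box $Z_1\times\dots\times Z_d$ of subsegments of the segment $Y$. If Adam accepts, the auction ends. If he rejects, $\mathrm{wait}(D_1,\dots,D_m)$ is played and Eve must offer another box. For some $i$, its first $i-1$ sides must be unchanged, and its $i$-th side must lie entirely above the previous $i$-th side.

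All these rules are order constraints. The boxes offered in one auction are pairwise disjoint. Indeed, take the least index $i$ used between two offers. Side $i$ has only moved up between them, and has done so at least once.

An auction forces a trade-off. Large offers exhaust the supply quickly, while small offers may be accepted.

**Lemma 8.** Consider such an auction.

(a) For every *budget* $B>0$, Adam can ensure that, within $O(B+1)$ rounds, Eve is stuck or the auction ends with $\prod_i|Z_i|\le|Y|^dD/B$.

(b) Suppose $|Y|\ge M^s$ and $D\ge M^\delta$. Let $0\le z_i\le s$ and $\delta+\sum_i(s-z_i)=\tau$. Eve can ensure that she completes at least $4^{-d}M^\tau$ rounds or that the auction ends with $|Z_i|\ge M^{z_i}$ for all $i$.

*Proof.* (a) Adam accepts the first box that satisfies the bound. The rejected boxes are disjoint, so there are fewer than $B/D$ of them. Each accounts for $O(D)$ rounds.

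(b) The segment $Y$ contains at least $M^{s-z_i}/4$ disjoint segments of size $\lceil M^{z_i}\rceil$. Eve offers their products in lexicographic order, and waits at least $D$ rounds after each rejection. ∎

We write $Z:=\mathrm A_d(Y;D_1,\dots,D_m)$ for an auction after which Adam chooses one side as $Z$. With $s$ and $\delta$ as above, its *intended exponent* is
$$z=s+\frac{\delta-\tau}d.\tag{1}$$
If $0\le z\le s$, Eve obtains at least this exponent or completes $4^{-d}M^\tau$ rounds. By choosing the smallest side, Adam can enforce
$$|Z|\le|Y|\,(D/B)^{1/d}.\tag{2}$$

### 6.2 Rational and Irrational Exponents

**Theorem 2.** Each of the following is the growth of $r_S(T)$ for some specification $S$:

(a) $\Theta(T^{q/p})$, for any positive integers $p,q$;

(b) $\Theta(T^{1/\gamma})$, where $\gamma=(1+\sqrt5)/2$;

(c) $2^{\Theta(T^{1/p})}$, for any positive integer $p$.

*Proof.* (a) Start with $Z=\Omega$. Execute $Z:=\mathrm A_p(Z;\,)$, with no factors, $q-1$ times. Finish with $\mathrm{stop}(Z,\dots,Z)$, with $p$ copies of $Z$.

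Let $\tau=p/q$. By (1), each auction lowers the intended exponent by $1/q$, so it ends at $1/q$. Hence Eve completes at least $4^{-p}M^\tau$ rounds. With budget $M^\tau$, inequality (2) lets Adam end the play in $O(M^\tau)$ rounds.

(b) Let $Z_0$ be a singleton and $Z_1=\Omega$. Storing only the last two segments, repeat forever
$$Z_{i+1}:=\mathrm A_1(\Omega;Z_i,Z_{i-1}).$$
For $\tau=\gamma$, the intended exponents satisfy $z_0=0$, $z_1=1$ and $z_{i+1}=1+z_i+z_{i-1}-\gamma$. Put $u=\gamma-1$, so that $u^2=1-u$. The solution is $z_i=u+(-u)^{i+1}$, which stays in $[0,1]$. Thus Eve completes at least $M^\gamma/4$ rounds.

Adam uses the budget $B_i=2^{3-i}M^\gamma$ in the auction for $Z_{i+1}$. We claim that $|Z_i|\le2^{1-i}M^{z_i}$. This holds for $i=0,1$, and (2) gives
$$|Z_{i+1}|\le\frac{M\cdot2^{1-i}M^{z_i}\cdot2^{2-i}M^{z_{i-1}}}{2^{3-i}M^\gamma}=2^{-i}M^{z_{i+1}}.$$
Segments are nonempty, so Eve is stuck after $O(\log M)$ auctions. The play lasts $O(\sum_iB_i+\log M)=O(M^\gamma)$ rounds.

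(c) Keep segments $Z_1,\dots,Z_p$, all initially $\Omega$. Eve repeatedly picks an index $i$ and two disjoint subsegments of $Z_i$. Adam chooses one as the new $Z_i$, and all $Z_j$ with $j>i$ are reset to $\Omega$.

If Adam takes the smaller one, the vector $(\lfloor\log_2|Z_j|\rfloor)_j$ decreases lexicographically. Eve can make it pass through every value, by always halving the last segment of size at least $2$. So $H_{\mathcal G}(N)=\Theta(\log^pN)$. ∎

### 6.3 Undecidability

A counter machine is deterministic and starts with all counters at zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. Halting is undecidable for two counters [17].

**Theorem 3.** From a two-counter machine one can compute a specification $S$, in case 3 of Theorem 1, with the following properties.

- If the machine does not halt, then $r_S(T)=\Theta(\sqrt T)$.
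- If it halts, then $r_S(T)\ge T^{1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $T$.

Hence it is undecidable whether $r_S(T)=O(\sqrt T)$, even for specifications known to be in case 3.

*Proof.* The game begins with $\mathrm{wait}(\Omega)$. Adam then chooses between $\mathrm{stop}(\Omega,\Omega)$ and a simulation of the machine. Thus $M\le H_{\mathcal G}(N)=O(M^2)$, which gives case 3.

Let $\tau=2$. A counter with value $c$ is stored in segments $X,Y$ with intended exponents $x=2^{-c}$ and $y=1-2^{-c}$. Initially $X=\Omega$ and $Y$ is a singleton. By (1), the following updates preserve this encoding.

| Operation | Auctions | Intended exponents |
|---|---|---|
| increment | $X:=\mathrm A_2(\Omega;X)$, $\ Y:=\mathrm A_2(\Omega;Y,\Omega)$ | $x/2$, $\ (1+y)/2$ |
| decrement | $X:=\mathrm A_1(\Omega;X,X,\Omega)$, $\ Y:=\mathrm A_1(\Omega;Y,Y)$ | $2x$, $\ 2y-1$ |

At a test, Eve announces the outcome, and Adam accepts or challenges it.

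- A challenge to "zero" leads to $\mathrm{stop}(X,\Omega)$. The intended exponent of its duration is $x+1$. This equals $2$ if $c=0$, and is at most $3/2$ otherwise.
- A challenge to "nonzero" leads to $\mathrm{stop}(Y,Y,\Omega)$. The intended exponent is $2y+1$. This is at least $2$ if $c\ge1$, and equals $1$ otherwise.

At the halting instruction, Eve is stuck.

If the machine does not halt, Eve announces truthfully and follows Lemma 8(b). She completes at least $M^2/16$ rounds, so $H_{\mathcal G}(N)=\Theta(N^2)$.

Suppose the machine halts after $m$ instructions, and put $\eta=2^{-m-3}$. Adam uses the budget $M^{2-\eta}$ and challenges the first false announcement. Call the exponent of a segment minus its intended exponent its *excess*. By (2), if all excesses are at most $e\ge0$ before an instruction, they are at most $2e+\eta$ after it. So they never exceed $2^m\eta=1/8$.

A challenge therefore lasts $O(M^{13/8})$ rounds. Without one, Eve is stuck after at most $2m$ auctions. Hence $H_{\mathcal G}(N)=O(N^{2-\eta})$. ∎

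### 6.4 Transcendental Exponents

The simulation above is calibrated to $\tau=2$. To reach other values, we let Eve supply a calibrating segment. She pays for it from a second segment, whose exponent the machine checks digit by digit.

**Theorem 4.** Let $w\in(0,1)$. Suppose a counter machine with print instructions prints the binary expansion of $w$, producing the first $j$ digits within $O(2^{j/3})$ instructions. Then some specification satisfies
$$r_S(T)=T^{3/(7-w)+o(1)}.$$
In particular, the exponent can be transcendental.

*Proof.* Let $\tau=(7-w)/3$. We construct a game with $M^\tau/64\le H_{\mathcal G}(N)=O(M^\tau\log M)$.

*The game.* It starts with an auction on $\Omega^3$ with no factors. Adam chooses one of the first two sides as $C$, and the third side is $W$. Their intended exponents are $\tau-2$ and $w$. Lemma 8(b) applies, since $2(3-\tau)+(1-w)=\tau$. Adam may now choose $\mathrm{stop}(\Omega,\Omega,C)$ or continue.

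Every later auction has $C$ as an extra factor, so its intended exponent is computed as if $\tau$ were $2$. In particular,
$$X\oplus Y=\mathrm A_1(\Omega;X,Y,\Omega,C)\quad\text{and}\quad X\odot Y=\mathrm A_1(\Omega;X,Y,C)$$
have intended exponents $x+y$ and $x+y-1$.

A digit $0$ of $w$ is processed by $W:=W\oplus W$, and a digit $1$ by $W:=W\odot W$. The intended exponent of $W$ is thus always the remaining tail of the expansion, which lies in $[0,1]$. The first $j_0$ digits, for a constant $j_0$ fixed below, are stored in the states and processed at once.

Next, starting from $U=\Omega$ and a singleton $V$, Adam has the increment of Theorem 3 applied to $(U,V)$ as often as he likes. This gives intended exponents $\varepsilon=2^{-l}$ and $1-\varepsilon$, for an $l$ of his choice.

Finally the machine is simulated, and each digit after the first $j_0$ is processed when it is printed. A counter value $c$ is now stored in $(X,Y)$ with intended exponents $(c\varepsilon,1-c\varepsilon)$, starting from a singleton and $\Omega$.

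- An increment replaces the pair by $(X\oplus U,\ Y\odot V)$.
- A decrement replaces it by $(X\odot V,\ Y\oplus U)$.
- A challenge to "zero" leads to $\mathrm{stop}(Y,\Omega,C)$.
- A challenge to "nonzero" leads to $\mathrm{stop}(X,V,\Omega,C)$.
- Before an increment, Eve may declare an overflow, which leads to $\mathrm{stop}(X,\Omega,C)$.

*Eve's strategy.* She announces truthfully, and declares an overflow exactly when $c\varepsilon=1$. All segments then have intended exponents in $[0,1]$, and every stop reached has intended exponent at least $\tau$. By Lemma 8(b), she completes at least $M^\tau/64$ rounds.

*Adam's strategy.* He always uses the budget $M^\tau$ and chooses the smaller side. Write $|C|=M^{\tau-2+e}$. The first auction gives $|C|^2|W|\le M^{3-\tau}$, so $W$ has excess at most $-2e$. If $e\le1/\log_2M$, he chooses the initial stop, which lasts $O(M^\tau)$ rounds. Assume from now on that $e>1/\log_2M$.

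By (2), the excess of a result of $\oplus$ or $\odot$ is at most $e$ plus the excesses of its operands. So after $j$ digits, $W$ has excess at most $-(2^j+1)e$. Since $W$ is nonempty, Eve is stuck by the time digit $\lceil\log_2(1/e)\rceil$ is processed. If $e\ge2^{-j_0}$, this happens among the stored digits.

Otherwise, the machine prints that digit within $m=O(e^{-1/3})$ instructions. Adam chooses $\varepsilon\in(\sqrt e/2,\sqrt e\,]$. We fix $j_0$ so large that $e<2^{-j_0}$ implies
$$m\varepsilon<1\qquad\text{and}\qquad(2m+2)e\le\varepsilon.$$
Each update of $U$ or $V$ turns an excess $e'$ into at most $(e'+e)/2$, so their excesses stay at most $e$. During the first $m$ instructions, the counter segments therefore have excess at most $2me$, and no true overflow occurs.

Adam challenges the first false announcement. Such a challenge, or a false overflow, leads to a stop with intended exponent at most $\tau-\varepsilon$. Its total excess is at most $(2m+2)e\le\varepsilon$, so it lasts $O(M^\tau)$ rounds. If neither occurs, the correct digits are processed until Eve is stuck.

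In all cases there are $O(j_0+l+m)=O(\log M)$ auctions, each lasting $O(M^\tau)$ rounds. This proves the upper bound.

For the last assertion, take the Liouville number $w=\sum_{i\ge1}2^{-i!}$. It is transcendental, and a counter machine prints its first $j$ digits in time polynomial in $j$. ∎

## 7 Conclusion

For STL requirements $\varphi\wedge\mathsf G_{[0,T]}\psi$ with non-singular intervals and a fixed input rate, the clock rate that a controller needs falls into one of four regimes, and the regime is computable. One can therefore decide, for all mission lengths at once, whether a fixed or a polynomially growing clock rate suffices. The exact polynomial exponent can be transcendental, and comparing it with $1/2$ is undecidable.

Two questions remain open. We have not determined the complexity of computing the regime. We also do not know whether $\log r_S(T)/\log T$ always converges in the polynomial regime and, if so, whether its limit can be approximated effectively.
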